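# Testing law invariance of composite risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A composition of law invariant coherent risk measures on a uniform scenario tree is known to be law invariant only if it is the expectation or the maximum. We determine how much law invariance this conclusion needs. Let the tree branch a fixed number $T\ge2$ of times into $n$ children, with one risk measure per stage. For large $n$, invariance at one explicit distribution suffices. The best $m=o(\ln\ln n)$ distributions are guaranteed to reveal a fraction $(1+o(1))\,m\ln T/\ln\ln n$ of the distance to the nearer of the two measures, and no more. If all distributions are used, the fraction is bounded below uniformly in $n\ge3$ and $T\ge 2$, even for arbitrary coherent risk measures at the nodes.

*Keywords:* Multistage stochastic programming; Time consistency; Coherent risk measures; Law invariance; Stability

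## 1. Introduction

Consider a scenario tree which branches $T\ge2$ times, each time into $n\ge3$ equally likely children. Its scenarios are the points $\omega=(i_1,\dots,i_T)$ of $\Omega:=[n]^T$, where $[n]:=\{1,\dots,n\}$. A policy of a multistage program on this tree produces a total cost $Z\in\mathbb R^\Omega$, and a risk averse decision maker minimizes a risk measure $\varrho(Z)$. A risk measure is *coherent* if it is monotone, subadditive, translation equivariant and positively homogeneous [1]. It is *law invariant* if $\varrho(Z)=\varrho(Z')$ whenever $Z$ and $Z'$ have the same distribution, written $Z\sim Z'$.

Dynamic programming applies when $\varrho$ is *decomposable*. This means that every nonterminal node carries a coherent risk measure on $\mathbb R^n$, and $\varrho(Z)$ is computed by applying these measures backwards from the leaves [11]. We call $\varrho$ *stagewise* if, in addition, all nodes at depth $t-1$ carry the same law invariant measure $\rho_t$, for $t=1,\dots,T$.

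Shapiro [12] proved for $T=2$ that a decomposable $\varrho$ with law invariant node measures can be law invariant only if it is the expectation $\mathbb E$ or the max-measure $\max$. On an atomless space with infinite horizon, Kupper and Schachermayer [8] had shown that, under regularity conditions, law invariance and time consistency lead to entropic risk measures. Two-period versions are due to Föllmer [6] and to Beiglböck, Pesenti and Sylvestre [2], who also give an axiomatic characterization of stagewise compositions. These results are qualitative, and they assume invariance at every distribution. Bounds between nested and static measures appear in [7,13]. In the static theory, linearity along one nonconstant direction already forces a law invariant coherent measure to be the expectation [3].

We ask how many distributions the theorem of [12] needs, and how large a violation of law invariance they must reveal. Put

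$$\|\varrho-\varrho'\|:=\sup_{0\le Z\le1}|\varrho(Z)-\varrho'(Z)|,\qquad d(\varrho):=\min\{\|\varrho-\mathbb E\|,\ \|\varrho-\max\|\},$$

and measure the violation at the distribution of $Z$ by

$$\operatorname{osc}_\varrho(Z):=\max_{Z'\sim Z}\varrho(Z')-\min_{Z'\sim Z}\varrho(Z').$$

The best sensitivity attainable with $m$ distributions is

$$\kappa_T(n,m):=\sup_{0\le Z^1,\dots,Z^m\le1}\ \ \inf_{\substack{\varrho\text{ stagewise}\\ d(\varrho)>0}}\ \ \max_{j\le m}\frac{\operatorname{osc}_\varrho(Z^j)}{d(\varrho)}. \tag{1.1}$$

It is not evident that this number is positive for any finite $m$. We show that for fixed $T$, as $n\to\infty$,

$$\kappa_T(n,m)=(1+o(1))\,\frac{m\ln T}{\ln\ln n}\qquad\text{if } 1\le m=o(\ln\ln n). \tag{1.2}$$

Moreover, order $\ln\ln n$ distributions are necessary and sufficient for a sensitivity bounded away from zero. The obstruction is the nested Average Value-at-Risk. The matching example arranges costs according to Fisher's rule for combining $p$-values [5].

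We then deduce that $d(\varrho)\le C_0\sup_{0\le Z\le1}\operatorname{osc}_\varrho(Z)$ for every decomposable $\varrho$, with an absolute constant $C_0$. The theorem of [12] follows when the right hand side vanishes. We know of no earlier version of that theorem with finitely many distributions or with an error bound.

## 2. Main results

We write $h:=\ln T$, $L:=\ln\ln n$ and $\mathbf 1:=(1,\dots,1)\in\Omega$. For $Y\in\mathbb R^n$ let $\bar Y_k:=(Y_1+\dots+Y_k)/k$.

A coherent risk measure on $\mathbb R^n$ has the form $\rho(Y)=\max_{a\in\mathfrak A}a^{\mathsf T}Y$, where $\mathfrak A$ is a convex compact set of probability vectors [1]. If $\rho$ is law invariant, then $\mathfrak A$ is permutation invariant and contains the uniform vector. Hence a stagewise measure satisfies $\mathbb E\le\varrho\le\max$, and $\kappa_T(n,m)\le1$. The Average Value-at-Risk $\mathsf{AVaR}_{1-\varepsilon}$ corresponds to the constraints $a_i\le1/(\varepsilon n)$.

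We begin with the obstruction.

**Theorem 2.1.** *Fix $T\ge2$. For any $Z^1,\dots,Z^m\in[0,1]^\Omega$ there is $\varepsilon$ such that the stagewise measure $\varrho_\varepsilon$ with $\rho_1=\dots=\rho_T=\mathsf{AVaR}_{1-\varepsilon}$ satisfies*

$$d(\varrho_\varepsilon)\ge1-o(1),\qquad \sum_{j=1}^m\operatorname{osc}_{\varrho_\varepsilon}(Z^j)\le(1+o(1))\frac{mh}{L}.$$

*The terms $o(1)$ depend only on $n$ and $T$, and tend to zero as $n\to\infty$.*

**Proof.** For $0\le Z\le1$ let $z(u):=\max\{y:P(Z\ge y)\ge u\}$. This nonincreasing function depends only on the distribution of $Z$. We claim that for $T\varepsilon\le1$ and $\theta\in(0,1)$,

$$z(T\varepsilon)\le\varrho_\varepsilon(Z)\le z(\theta\varepsilon^T)+\theta. \tag{2.1}$$

The value $\varrho_\varepsilon(Z)$ is the mean of $Z$ under a measure with density at most $\varepsilon^{-T}$ (cf. [7,13]). That measure gives the event $\{Z>z(\theta\varepsilon^T)\}$ mass at most $\theta$, which proves the upper bound. Next, if the value at a node is below $y$, then less than a fraction $\varepsilon$ of its children have value at least $y$. Summing over the stages, we see that $\varrho_\varepsilon(Z)<y$ implies $P(Z\ge y)<T\varepsilon$. This proves the lower bound.

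Take $\theta:=L^{-2}$, with $n$ so large that $T\theta\le1$, and put $\varepsilon_k:=\theta^{2T^k-2}$ for $k\ge1$. Then $\varepsilon_k\le\theta^2$ and $T\varepsilon_{k+1}\le\theta\varepsilon_k^T$. Let $J$ be the largest integer with $\theta^{2T^J}\ge1/n$, so that $J=(1+o(1))L/h$. By (2.1),

$$\sum_{k=1}^J\operatorname{osc}_{\varrho_{\varepsilon_k}}(Z)\le\sum_{k=1}^J\big[z(T\varepsilon_{k+1})-z(T\varepsilon_k)+\theta\big]\le1+J\theta .$$

Hence for some $\varepsilon=\varepsilon_k$ with $k\le J$, the sum in the theorem is at most $m(1+J\theta)/J$.

For this $\varepsilon$, the indicator of one scenario has risk at most $1/(\varepsilon n)\le\theta^2$. The indicator of $\{i_1\le\lceil\varepsilon n\rceil\}$ has risk $1$ and mean at most $2\theta^2$. Thus $d(\varrho_\varepsilon)\ge1-2\theta^2$. □

For the opposite direction we bound a composition from below by a product of dual vectors, as in [12]. We also use the discrete form of Kusuoka's mixture representation [9]. For $k=(k_1,\dots,k_T)\in\Omega$ denote

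$$B_k:=[k_1]\times\dots\times[k_T],\qquad u_t:=k_t/n,\qquad p:=u_1\cdots u_T .$$

The symbols $\mathsf E$ and $\Pr$ refer to auxiliary random indices.

**Lemma 2.1.** *Let $\varrho$ be stagewise and let $Y_1\ge\dots\ge Y_n$. There are independent random indices $K_1,\dots,K_T\in[n]$ and a random scenario $I$, uniform on $B_K$ given $K$, such that*

$$\rho_t(Y)=\mathsf EY_{I_t}=\mathsf E\bar Y_{K_t}\ \text{ for all }t,\qquad \varrho(Z)\ge\mathsf EZ(I)\ \text{ for all }Z. \tag{2.2}$$

*The coordinates of $I$ are independent, and*

$$\|\varrho-\max\|\le\Pr(I\ne\mathbf 1),\qquad\|\varrho-\mathbb E\|\le\sum_t\|\rho_t-\mathbb E\|. \tag{2.3}$$

*Moreover, every law invariant coherent $\rho$ on $\mathbb R^n$ satisfies*

$$\rho(Y)-\bar Y_n\ge\|\rho-\mathbb E\|\sum_{k=1}^{n-1}\min\{k/n,\,1-k/n\}\,(Y_k-Y_{k+1}). \tag{2.4}$$

**Proof.** By rearrangement, $\rho_t(Y)$ is attained at a nonincreasing dual vector. Such a vector is a mixture of the uniform distributions on the sets $[k]$. Let $K_t$ have the mixing distribution. Replacing each $\rho_t$ by its chosen dual vector can only decrease the composition, which gives (2.2).

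A stagewise measure is invariant under permutations of the values of each coordinate. We may therefore assume that a given $Z\ge0$ is largest at $\mathbf 1$, and then $\varrho(Z)\ge\Pr(I=\mathbf 1)\max Z$. This is the first part of (2.3). The second follows by replacing the $\rho_t$ with $\mathbb E$ one at a time.

Finally, there is a nonincreasing $a\in\mathfrak A$ for which $f(k):=a_1+\dots+a_k-k/n$ has maximum $\|\rho-\mathbb E\|$. Since $f$ is concave and $f(0)=f(n)=0$, we have $f(k)\ge\|\rho-\mathbb E\|\min\{k/n,1-k/n\}$. Now (2.4) follows from $a^{\mathsf T}Y-\bar Y_n=\sum_{k<n}f(k)(Y_k-Y_{k+1})$. □

We now describe the example. List the scenarios in nondecreasing order of the product $i_1\cdots i_T$, breaking ties arbitrarily. Cut the list into $n$ groups of equal size, and let $r(\omega)\in[n]$ be the number of the group containing $\omega$. For $Y\in\mathbb R^n$ put

$$\hat Y(\omega):=Y_{r(\omega)},\qquad\Gamma_\varrho(Y):=\varrho(\hat Y)-\frac1T\sum_{t=1}^T\rho_t(Y).$$

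The variable $\omega\mapsto Y_{i_t}$ has the distribution of $\hat Y$ and has risk $\rho_t(Y)$. Hence $\Gamma_\varrho(Y)\le\operatorname{osc}_\varrho(\hat Y)$.

Let $D_Y(\omega):=Y_{r(\omega)}-T^{-1}\sum_tY_{i_t}$, and let $G_Y(k)$ be the average of $D_Y$ over $B_k$. The function $D_Y$ has mean zero on $\Omega$ and vanishes at $\mathbf 1$. For nonincreasing $Y$, (2.2) gives

$$\Gamma_\varrho(Y)\ge\mathsf ED_Y(I)=\mathsf EG_Y(K). \tag{2.5}$$

To estimate $r$, let $\Phi(q)$ be the volume of $\{x\in[0,1]^T:x_1\cdots x_T\le q\}$. Then $\Phi(e^{-s})=e^{-H(s)}$, where

$$H(s):=s-\ln\sum_{j=0}^{T-1}\frac{s^j}{j!}$$

is the cumulative hazard function of the Gamma distribution with shape $T$. The derivative $H'$ increases strictly from $0$ to $1$, so $H(s)/s\to1$. With $q:=\prod_t(i_t/n)$ we have

$$n\max\{q,\ \Phi(q-T/n)\}\le r(\omega)\le\lceil n\Phi(q)\rceil. \tag{2.6}$$

To see this, identify $\omega$ with the cell $\prod_t((i_t-1)/n,\,i_t/n]$. The cells listed up to and including $\omega$ lie in $\{x_1\cdots x_T\le q\}$. Up to a null set, they cover both $\prod_t(0,i_t/n]$ and $\{x_1\cdots x_T\le q-T/n\}$.

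Each test vector will be a sum of two parts. The first part, $W_i:=1-\sqrt{i/n}$, detects measures close to the expectation. Since $W_k-W_{k+1}\ge1/(2n)$ and $\sum_{k<n}\min\{k,n-k\}\ge2n^2/9$, (2.4) implies

$$\rho(Y)-\bar Y_n\ge\frac w9\,\|\rho-\mathbb E\|\quad\text{if } w\ge0 \text{ and } Y-wW\text{ is nonincreasing.} \tag{2.7}$$

**Lemma 2.2.** *For fixed $T\ge2$ there are $c\in(0,1/T)$ and numbers $\epsilon_n\to0$ such that*

$$G_W(k)\ge(1-p)\big(c\max_t\sqrt{u_t}-\epsilon_n\big)\quad\text{for all }k\in\Omega .$$

**Proof.** Consider the continuous function $D(x):=T^{-1}\sum_t\sqrt{x_t}-\sqrt{\Phi(x_1\cdots x_T)}$ on $[0,1]^T$. Its average over $\prod_t[0,u_t]$ is

$$G(u)=\tfrac23\,\zeta-\psi(\ln(1/p)),\qquad\zeta:=\frac1T\sum_t\sqrt{u_t},\qquad\psi(\sigma):=\mathsf Ee^{-H(\sigma+S)/2},$$

where $S$ has density $f(s)=s^{T-1}e^{-s}/(T-1)!$. The variable $U:=e^{-H(S)}$ is uniform on $[0,1]$. Hence $\psi(0)=2/3$, and $D$ has mean zero.

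The function $e^{-H(\sigma+s)/2}f(s)$ is log-concave on $[0,\infty)^2$. Marginals of log-concave functions are log-concave [10], so $\ln\psi$ lies below its tangent at zero. That is,

$$\psi(\ln(1/p))\le\tfrac23\,p^{\lambda/2},\qquad\lambda:=\frac{\mathsf E[\sqrt U\,H'(S)]}{\mathsf E\sqrt U}<1 .$$

As functions of $S$, $\sqrt U$ is strictly decreasing and $H'(S)$ is strictly increasing. Their covariance under the law weighted by $\sqrt U$ is therefore negative. Together with $UH'(S)=f(S)$, this gives

$$\lambda>\frac{\mathsf E[UH'(S)]}{\mathsf EU}=2\int_0^\infty f^2=\prod_{j=1}^{T-1}\frac{2j-1}{2j}\ge\prod_{j=1}^{T-1}\frac j{j+1}=\frac1T .$$

Put $\beta:=(\lambda-1/T)/2\in(0,1)$. By the inequality of arithmetic and geometric means, $p^{1/(2T)}\le\zeta$. Hence

$$G(u)\ge\tfrac23\,\zeta(1-p^\beta)\ge\tfrac23\,\beta\zeta(1-p)\ge c(1-p)\max_t\sqrt{u_t},\qquad c:=\frac{2\beta}{3T}.$$

By (2.6) and uniform continuity, $|D_W(\omega)-D(x)|\le\epsilon_n/2$ for all $x$ in the cell of $\omega$, where $\epsilon_n\to0$. Both functions have mean zero, so their difference can be integrated over the box or over its complement. Thus

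$$|G_W(k)-G(u)|\le\frac{\epsilon_n}2\min\Big\{1,\frac{1-p}p\Big\}\le\epsilon_n(1-p).\qquad\square$$

The second part is a truncated double logarithm. For parameters $\xi$ and $\ell$ define the nonincreasing vector

$$X_1:=\ell,\qquad X_i:=\min\big\{\ell,\ [\ln\ln(n/i)-\xi]_+\big\}\quad(i\ge2), \tag{2.8}$$

where $\ln0=-\infty$. For a scenario $\omega$ write $x_t:=X_{i_t}$. Let $\bar x$, $x^+$ and $R$ be the mean, the maximum and the range of $x_1,\dots,x_T$. Put $B:=Th+1$ and $C:=3T^2(1+h)$, so that $T(h+B)\le C$.

**Lemma 2.3.** *For $T\ge2$ and $\eta\in(0,1)$ there are $\xi_*\ge0$ and $n_1$ such that the following hold whenever $n\ge n_1$, $\xi\ge\xi_*$ and $Th\le\ell\le L+Th-\xi$.*

*(i) $D_X(\omega)\ge R/T-B$ for all $\omega$.*

*(ii) If $x^+>C$, then $D_X(\omega)\ge\min\{h-\eta,\ \ell-\bar x\}$.*

*(iii) $G_X(k)\ge(1-p)\big[(\bar X_{k_t}-\bar X_{k_\tau})/T-C\big]$ for all $k\in\Omega$ and all $t,\tau\in[T]$.*

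**Proof.** Choose $\xi_*$ so that $H(s)-\ln2\ge e^{-\eta}s$ for $s\ge e^{\xi_*}$. Choose $n_1$ so that $H((1+e^{-C})\ln n)\ge\ln n$ for $n\ge n_1$. Write $s_t:=\ln(n/i_t)$, $s:=\sum_ts_t$, $r:=r(\omega)$ and $y:=X_r$.

If $x^+>0$, then $s\ge e^\xi$ (when some $i_t=1$, use $\xi\le L$). We claim that then

$$y\ge\min\{\ell,\ \ln s-\xi-\eta\}. \tag{2.9}$$

This is clear for $r=1$. For $r>1$, (2.6) gives $r\le2ne^{-H(s)}$, so $\ln(n/r)\ge e^{-\eta}s$, and (2.9) follows.

(i) If $x^+>0$, then $x^+\le\ln s-\xi+Th$, and (2.9) gives $y\ge x^+-B$. This inequality is trivial if $x^+=0$. It remains to note that $x^+-\bar x\ge R/T$.

(ii) If $R\ge C$, then $D_X\ge h$ by (i). So let $R<C<x^+$, in which case all $x_t$ are positive. If $x_t\le\ln s_t-\xi$ for all $t$, the inequality of means gives $\ln s-\xi\ge\bar x+h$, and we apply (2.9). Otherwise some $i_t$ equals $1$ and $\xi+\ell>L$. Every $x_\tau$ then exceeds $\ell-C$, so $\ln s_\tau\ge L-C$ for all $\tau$. Hence $s\ge(1+e^{-C})\ln n$, and (2.6) gives $r=1$. Thus $D_X=\ell-\bar x$.

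(iii) We first show that

$$G_X(k)\ge-2T^2(1+h)(1-p). \tag{2.10}$$

For $p\le1/2$ this follows from $D_X\ge-B$. Let $p>1/2$. By (2.6) we have $\ln(n/r)\le s$, and hence $D_X\le y\le s+Th$. The complement of $B_k$ is covered by the slices $\{i_t=i\}$ with $i>k_t>n/2$. Their probabilities sum to at most $T(1-p)$. On each slice the average of $s$ is at most $\ln2+T-1\le T$. Since $D_X$ has mean zero, (2.10) follows.

Averaging (i) over $B_k$ gives $G_X(k)\ge(\bar X_{k_t}-\bar X_{k_\tau})/T-B$. Multiplying this by $1-p$ and adding $p$ times (2.10) proves (iii). □

**Theorem 2.2.** *For $T\ge2$ and $\eta\in(0,1/5)$ there are constants $A$ and $n_0$ with the following property. For all $n\ge n_0$ and $m\ge1$ there are $Y^1,\dots,Y^m\in[0,1]^n$ such that every stagewise $\varrho$ satisfies*

$$\max_{j\le m}\Gamma_\varrho(Y^j)\ge\frac{\ln T-3\eta}{A+(\ln\ln n)/m}\;d(\varrho). \tag{2.11}$$

**Proof.** Define constants, depending only on $T$ and $\eta$, by

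$$M:=2C+\frac{2C^2}\eta,\quad u_*:=\exp(-e^{\xi_*+2M}),\quad\gamma:=\frac{c\sqrt{u_*}}2,\quad w:=\frac{36TM}\gamma,\quad A':=4M+w .$$

Let $n\ge n_1$ be so large that $2w\epsilon_n\le\eta$ and $L+Th>\xi_*+A'$. Put

$$\Delta:=\frac{L+Th-\xi_*-A'}m,\qquad\ell:=\Delta+A',\qquad\xi_j:=\xi_*+(j-1)\Delta .$$

Then $\xi_m+\ell=L+Th$. Let $X^j$ be the vector (2.8) with $\xi=\xi_j$, and let $Y^j:=wW+X^j$. Its entries lie in $[0,A+L/m]$, where $A:=A'+w$. By homogeneity it suffices to find $j$ with

$$\Gamma_\varrho(Y^j)\ge(h-3\eta)\,d(\varrho). \tag{2.12}$$

Apply Lemma 2.1 to each $Y^j$. This gives random indices $I^j$ and $K^j$, and we let $\mu^j_t$ be the mean of $X^j$ at the index $I^j_t$. We omit $j$ when it is fixed, and evaluate $x_t$, $x^+$ and $R$ at $I$. If $\mathsf ED_X(I)\ge h-2\eta$ for some $j$, then (2.12) follows from (2.5), Lemma 2.2 and $d(\varrho)\le1$. So assume that

$$\mathsf ED_X(I)<h-2\eta\quad\text{for every }j. \tag{2.13}$$

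Call $j$ *low* if all $\mu_t\le M$, and *high* if all $\mu_t\ge\ell-M$.

*Step 1: every $j$ is low or high.* By (2.13) and Lemma 2.3(i), $\mathsf ER\le C$. Hence $|\mu_t-\mu_2|\le C$ for all $t$. By independence and Jensen's inequality, $\mathsf E|x_1-\mu_2|\le\mathsf E|x_1-x_2|\le C$. Therefore $\mathsf E\max_t|x_t-\mu_2|\le2C$.

If $j$ is neither low nor high, then $M-C<\mu_2<\ell-M+C$. By Markov's inequality, all $x_t$ lie in $(C,\ell-C)$ outside an event of probability at most $2C/(M-2C)=\eta/C$. Parts (i) and (ii) of Lemma 2.3 then give

$$\mathsf ED_X(I)\ge h-\eta-(h+B)\eta/C\ge h-2\eta,$$

contrary to (2.13).

*Step 2: either $1$ is low or $m$ is high.* Let $j<m$ be high. Since $X^{j+1}\ge X^j-\Delta$, applying (2.2) to $I^{j+1}$ and to $I^j$ gives

$$w+\mu_1^{j+1}\ge\rho_1(Y^{j+1})\ge\mu_1^j-\Delta\ge A'-M=w+3M .$$

Thus $j+1$ is not low, so it is high. The assertion follows by induction.

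*Step 3: the case where $m$ is high.* Take $j=m$. Here $X_i\le\ell-Th$ for $i\ge2$, so $\ell-\bar x\ge h$ unless $\omega=\mathbf 1$. Consider the events

$$E_1:=\{x^+\le C\},\qquad E_2:=\{x_1\le C,\ x_2\ge\ell/2\}.$$

Since $\ell\ge4M\ge16C$, Lemma 2.3(i) gives $D_X\ge2h+B$ on $E_2$. It also gives $D_X\ge-B$ on $E_1$. Together with part (ii), this yields

$$D_X\ge(h-\eta)\,1_{\{\omega\ne\mathbf 1\}}+(h+B)(1_{E_2}-1_{E_1}).$$

By Markov's inequality for $\ell-x_2$, we have $\Pr(x_2\ge\ell/2)\ge1/2\ge\Pr(x_2\le C)$. Independence then gives $\Pr(E_2)\ge\Pr(E_1)$. Also, since $G_W(\mathbf 1)=0$,

$$\mathsf EG_W(K)\ge-\epsilon_n\Pr(K\ne\mathbf 1)\ge-2\epsilon_n\Pr(I\ne\mathbf 1).$$

Hence $\Gamma_\varrho(Y)\ge(h-2\eta)\Pr(I\ne\mathbf 1)$, and (2.12) follows from (2.3).

*Step 4: the case where $1$ is low.* Take $j=1$, and evaluate $u_t$ and $p$ at $K$. Choose $t$ to maximize

$$\pi_t:=\mathsf E\big[(1-u_t)(w+\bar X_{K_t})\big],$$

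and call the maximum $\pi$. Since $1-p\le\sum_\tau(1-u_\tau)$, we have $\mathsf E(1-p)\le T\pi/w$.

Fix $\tau\ne t$. The event $E:=\{\bar X_{K_\tau}\le2M\}$ has probability at least $1/2$ and is independent of $K_t$. On $E$ we have $X_{K_\tau}\le2M<\ell$, and so $u_\tau\ge u_*$. Lemmas 2.2 and 2.3(iii) show that on $E$,

$$G_Y(K)\ge(1-p)\big[2\gamma w+\bar X_{K_t}/T-M-C-1\big]\ge\gamma(1-u_t)(w+\bar X_{K_t}).$$

The same lemmas, with equal indices in (iii), give $G_Y(K)\ge-(C+1)(1-p)$ everywhere. Consequently

$$\Gamma_\varrho(Y)\ge\gamma\pi/2-(C+1)T\pi/w\ge\gamma\pi/4 .$$

Since $Y\ge0$, we have $\bar Y_k-\bar Y_n\le(1-k/n)\bar Y_k\le(1-k/n)(w+\bar X_k)$ for all $k\in[n]$. By (2.2) and (2.7), every stage $t'$ therefore satisfies

$$\pi\ge\rho_{t'}(Y)-\bar Y_n\ge w\|\rho_{t'}-\mathbb E\|/9 .$$

Using (2.3), we obtain $\Gamma_\varrho(Y)\ge\gamma w\|\varrho-\mathbb E\|/(36T)=M\|\varrho-\mathbb E\|$. Since $M\ge h$, this proves (2.12). □

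Since $\eta$ is arbitrary, Theorems 2.1 and 2.2 give the following.

**Corollary 2.1.** *Fix $T\ge2$. Then (1.2) holds. For all large $n$ and all $m\ge1$, the ratio of $\kappa_T(n,m)$ to $\min\{1,\,m/\ln\ln n\}$ lies between two positive constants depending only on $T$.*

**Remark 1.** Take $m=1$ and $n\ge n_0$, and let all stages use the same measure $\rho\ne\mathbb E,\max$. Then $\varrho(\hat Y)>\rho(Y)$ for $Y=Y^1$. Thus all these decision makers strictly prefer to have this cost revealed in one step rather than gradually, as in $\hat Y$. Dillenberger [4] characterized the preferences that favor one-step resolution of every compound lottery. Here one lottery serves for the whole class of preferences.

For $T=2$ there is also a simple test for every $n\ge3$, with a constant depending on $n$. Like the proof in [12], it interchanges entries of a matrix. Let $Y:=(1,0,\dots,0,-1)$. Start from the matrix with entries $Z_{ij}=Y_i$. Interchange entry $(1,n)$ with $(2,1)$, and entry $(n,1)$ with $(n-1,n)$. Call the result $Z^\circ$.

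**Proposition 2.1.** *Let $T=2$ and $n\ge3$. There is $c_n>0$ such that every stagewise $\varrho$ satisfies*

$$\varrho(Z^\circ)\ge\frac{(n-2)\rho_1(Y)+\rho_2(Y)}{n-1}+c_n\,d(\varrho). \tag{2.14}$$

*In particular, the two equalities $\varrho(Z^\circ)=\rho_1(Y)=\rho_2(Y)$ force $\varrho\in\{\mathbb E,\max\}$. No single equality $\varrho(Z)=\varrho(Z')$ with $Z\sim Z'$ does so for all stagewise $\varrho$.*

**Proof.** Let $a$ and $b$ be the distributions of $I_1$ and $I_2$ in Lemma 2.1. By (2.2), $\varrho(Z^\circ)$ exceeds the fraction in (2.14) by at least

$$\Psi(a,b):=a_1\Big(\frac{1-b_1}{n-1}-b_n\Big)+b_1\Big(a_2-\frac{1-a_1}{n-1}\Big)+a_n\Big(b_1-\frac{1-b_n}{n-1}\Big)+b_n\Big(\frac{1-a_n}{n-1}-a_{n-1}\Big).$$

All four terms are nonnegative for nonincreasing probability vectors. If the first two vanish, then $a_2=\dots=a_n$ and $b_2=\dots=b_n$. If the last two vanish as well, then $a$ and $b$ are both uniform or both equal to $(1,0,\dots,0)$. Since $\Psi$ is affine in each argument, it follows that $\Psi(a,b)\ge c_n'e$, where $c_n'>0$ and $e:=\Pr(K\notin\{(1,1),(n,n)\})$.

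By independence,

$$\Pr(K=(1,1))\Pr(K=(n,n))=\Pr(K=(1,n))\Pr(K=(n,1))\le e^2 .$$

So one of the two probabilities on the left is at least $1-2e$. In the first case $\|\varrho-\max\|\le2e$ by (2.3). In the second, $\rho_t(Y)\le2e$ for $t=1,2$, and (2.3) and (2.4) give $\|\varrho-\mathbb E\|\le2ne$. This proves (2.14).

For the last assertion, let $\sigma$ be the mean of the two largest coordinates. Let $z$ be the mean of the two largest entries of $Z$. The compositions $\max\circ\,\sigma$ and $\sigma\circ\max$ are at most $z$ on every rearrangement of $Z$, and on each rearrangement one of them equals $z$. Hence $\varrho(Z)-\varrho(Z')$ is nonnegative for one of them and nonpositive for one of them. It therefore vanishes somewhere on the path

$$\rho_1=(1-s)\max+s\sigma,\qquad\rho_2=s\max+(1-s)\sigma,\qquad 0\le s\le1 .$$

No composition on this path is $\mathbb E$ or $\max$. □

We now allow the risk measure to vary from node to node. Put $\delta(\varrho):=\sup_{0\le Z\le1}\operatorname{osc}_\varrho(Z)$. For $T=2$ we view $Z$ as a matrix, and denote by $\sigma_0$ the measure at the root and by $\sigma_i$ the measure applied to row $i$. The next lemma is an averaged, one-sided quantitative form of [12, Lemma 2.1].

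**Lemma 2.4.** *Let $T=2$, let $\sigma_0,\dots,\sigma_n$ be law invariant and coherent, and let $\bar\sigma:=n^{-1}\sum_{i=1}^n\sigma_i$. Then $\bar\sigma(Y)\ge\sigma_0(Y)-60\,\delta(\varrho)$ for all $Y\in[0,1]^n$.*

**Proof.** Write $\delta:=\delta(\varrho)$, $\nu:=\lceil n/2\rceil$ and $g(k):=\sigma_0(1_{[k]})\ge k/n$. Number the rows so that the values $v_i:=\sigma_i(Y)$ are nondecreasing, and let $\mu:=v_\nu$.

Place $Y$ in the first $\nu$ rows and the constant $\mu$ elsewhere. The risk is at most $\mu$. If $Y$ is placed in the last $\nu$ rows instead, the risk is at least $\sigma_0(v)$. Comparing the matrix with all rows equal to $Y$ with its transpose gives $\sigma_0(v)\ge\sigma_0(Y)-\delta$. Thus

$$\mu\ge\sigma_0(Y)-2\delta. \tag{2.15}$$

It remains to show that $V:=n^{-1}\sum_{k\le\nu}(\mu-v_k)\le58\delta$.

For $k\le\nu$, the matrix with $Y$ in the last $k$ rows and zeros elsewhere has risk at least $\mu g(k)$. Every rearrangement of it has risk at least $\mu g(k)-\delta$. In particular,

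$$\mu g(k)-\delta\le\sigma_0(v_1,\dots,v_k,0,\dots,0)\le v_kg(k). \tag{2.16}$$

Suppose that $g(\nu)\le0.9$. Take a dual vector $a$ attaining the middle term of (2.16) for $k=\nu$, with its $\nu$ largest entries in the first $\nu$ places. These entries sum to at most $g(\nu)$, so each is at least $0.1/(n-\nu)\ge0.2/n$. The middle term is then at most $\mu g(\nu)-0.2V$, and $V\le5\delta$.

Suppose that $g(\nu)>0.9$. Since $V\le1$, we may assume $\delta\le0.05$. Apply the preceding observations to the vector $1_{[\nu]}$ in place of $Y$. Its value of $\mu$ is at least $0.8$, by (2.15). Since $\nu\le2n/3$, the $k\nu$ ones fit into $\lceil2k/3\rceil$ rows. Therefore

$$g(\lceil2k/3\rceil)\ge0.8\,g(k)-\delta\qquad(k\le\nu).$$

Put $k_0:=\nu$ and $k_{j+1}:=\lceil2k_j/3\rceil$. By induction, $k_j-2\le(2/3)^jn$ and $g(k_j)\ge0.8^{j+1}-5\delta$.

Return to the given $Y$. By (2.16), $\mu-v_k\le6\delta(5/4)^{j+2}$ for $k_{j+1}<k\le k_j$. For $k\le2$ we use $\mu-v_k\le\delta n/k$ instead. Hence

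$$V\le1.5\,\delta+6\delta\sum_{j\ge0}(2/3)^j(5/4)^{j+2}<58\delta\quad\text{if }\delta>0,$$

and $V=0$ if $\delta=0$. □

**Theorem 2.3.** *There is an absolute constant $C_0$ such that for all $n\ge3$ and $T\ge2$, every decomposable $\varrho$ satisfies*

$$\tfrac12\,\delta(\varrho)\le d(\varrho)\le C_0\,\delta(\varrho).$$

*The coherent measures at the nodes need not be equal or law invariant.*

**Proof.** The first inequality holds because $\mathbb E$ and $\max$ are law invariant. For the second, write $\delta:=\delta(\varrho)$. All variables below take values in $[0,1]$.

Let $T=2$. Replace each $\sigma_i$, $i\ge0$, by its maximum over permutations of the argument. The replacements at the rows together increase $\varrho$ by at most $\delta$, and so does the replacement at the root. We may therefore assume that all $\sigma_i$ are law invariant, at the cost of changing $C_0$.

Let $\bar\varrho$ be the stagewise composition of $\sigma_0$ and $\bar\sigma$. By convexity and law invariance of $\sigma_0$, the value $\bar\varrho(Z)$ is at most the average of $\varrho$ over the cyclic shifts of the rows of $Z$. Hence

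$$\bar\varrho(Z)\le\varrho(Z')+\delta\quad\text{whenever }Z'\sim Z. \tag{2.17}$$

Apply Theorem 2.2 to $\bar\varrho$ with $\eta=1/10$ and $m=\lceil L\rceil$. For the finitely many $n<n_0$, apply Proposition 2.1 instead, rescaled to $[0,1]$. We obtain $Y\in[0,1]^n$ and a matrix $Z$ with the distribution of $Y$ such that

$$\bar\varrho(Z)\ge\min\{\sigma_0(Y),\bar\sigma(Y)\}+c_0\,d(\bar\varrho),$$

where $c_0>0$ is absolute. By (2.17), the left side is at most $\sigma_0(Y)+\delta$. Lemma 2.4 now gives $\bar d:=d(\bar\varrho)\le61\delta/c_0$.

If $\bar d=\|\bar\varrho-\max\|$, then $\|\varrho-\max\|\le\bar d+\delta$ by (2.17). Otherwise $\sigma_0$ and $\bar\sigma$ are both within $\bar d$ of $\mathbb E$. Then (2.7) gives

$$\|\varrho-\mathbb E\|\le\bar d+\frac1n\sum_{i=1}^n\|\sigma_i-\mathbb E\|\le\bar d+9\big(\bar\sigma(W)-\bar W_n\big)\le10\bar d .$$

This proves the theorem for $T=2$. For even $T$, merge each half of the stages into one stage with $n^{T/2}$ children.

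For odd $T$, let $\varrho'$ be the restriction of $\varrho$ to variables not depending on $i_T$. By the even case, $d':=d(\varrho')$ is at most an absolute constant times $\delta$.

Suppose that $d'=\|\varrho'-\max\|$. The indicator of $\{i_1=1\}$ has risk at least $1-d'$, so that of $\{i_T=1\}$ has risk at least $1-d'-\delta$. Some node at depth $T-1$ thus assigns at least $1-d'-\delta$ to the indicator of its first child. By homogeneity, the indicator of that scenario has risk at least $1-2d'-\delta$. The indicator of any scenario then has risk at least $1-2d'-2\delta$, and $\|\varrho-\max\|\le2d'+2\delta$.

Suppose that $d'=\|\varrho'-\mathbb E\|$. The measure $\varrho^+(Z):=\max_{Z'\sim Z}\varrho(Z')$ is law invariant, coherent and within $\delta$ of $\varrho$. Apply (2.4), on $n^T$ points, to the indicator of $\{i_1\le\lfloor n/2\rfloor\}$, whose mean lies in $[1/3,1/2]$. This gives $\|\varrho^+-\mathbb E\|\le3(d'+\delta)$, and so $\|\varrho-\mathbb E\|\le3d'+4\delta$. □

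**Remark 2.** If $\rho$ is any law invariant risk measure and $\varrho$ is decomposable, then $\delta(\varrho)\le2\|\rho-\varrho\|$. Theorem 2.3 therefore gives $\|\rho-\varrho\|\ge d(\rho)/(2C_0+1)$. In this norm, and up to an absolute factor, no decomposable measure approximates $\rho$ better than the nearer of $\mathbb E$ and $\max$.

**Remark 3.** Proposition 2.1 evaluates $\varrho$ at three variables. With node-dependent measures, at least $n$ variables are needed. Indeed, given fewer than $n$ matrices, there is a row $i$ such that each matrix attains its maximum outside row $i$. The composition that uses the expectation at node $i$ and the maximum elsewhere agrees with $\max$ on all of them.

## 3. Concluding remarks

For stagewise compositions on a uniform tree of fixed depth and large $n$, law invariance at one distribution already forces the expectation or the maximum. For $T=2$ this holds for every $n\ge3$. The guaranteed violation at the best single distribution decays like $\ln T/\ln\ln n$, and order $\ln\ln n$ distributions are needed to prevent this decay.

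We have not optimized $n_0$ or $C_0$, and the values given by the proofs are very large. The asymptotic formula (1.2) is proved for stagewise measures only. Theorems 2.1 and 2.3 also apply to the class of node-dependent measures, but we do not know whether a single distribution attains the same sensitivity in that class.
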